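# Exact Equivariance at Finite Penalty Weight for Learned Rotations under Compact Augmentation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant self-supervised methods add an equivariance penalty to a loss such as InfoNCE. The two terms are thought to compete, and the recent CD-RED framework trains them in separate stages for this reason. We show that joint training can nevertheless attain exact equivariance. We assume that the augmentations come from a compact group that preserves the data distribution, and are sampled with spectral gap $\gamma$. The predictor is a best-fitting orthogonal map, and optimization is over encoder functions rather than network weights. Our main result is a global Polyak–Łojasiewicz inequality for the resulting non-convex penalty. In feature dimension $d$ its constant is $\gamma/(256d)$, which is optimal up to an absolute factor. Consequently, when the penalty is added with weight $O(\beta d/\gamma)$ to any $\beta$-smooth loss that respects the symmetries, every stationary point is exactly equivariant. Gradient descent on unnormalized features then drives the penalty to zero geometrically from every initialization. For a product of $SO(2)$ predictors, the factor $d$ disappears. For unit-norm features and a free action, we prove that the global minimizers of penalized InfoNCE are exactly equivariant above an explicit weight. For a single cluster with $m$ cyclic factors, weak isotropic Gaussian augmentations and $d\in\{2m,2m+1\}$, these minimizers are perfectly disentangled up to an isometry. In the same example with $d=2m+1$, the Gram-matrix penalty of CARE is not exact at any weight.

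## 1 Introduction

A representation is equivariant when augmenting the input moves the feature by a fixed transformation. Exact equivariance under rotations is the hypothesis from which group-theoretic disentanglement is derived (Higgins et al., 2018; Quessard et al., 2020; Shakerinava et al., 2022). In self-supervised learning the rotations are unknown. They are learned with the encoder through a penalty, and a second loss prevents collapse.

The paper introducing Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED; Anonymous, n.d.) argues that this recipe cannot deliver exact, or "neat", equivariance, because the second loss interferes with the penalty. Its evidence comes from CARE (Gupta et al., 2023), and its remedy is to discard InfoNCE before equivariance is learned. Its theory then describes the encoders that have zero loss.

Two questions remain. Is the interference unavoidable? And does training ever reach the zero-loss encoders that the theory describes?

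When the representation on feature space is prescribed, the equivariant models form a linear subspace, and a large quadratic penalty makes this subspace attract the training dynamics (Nordenfors & Flinth, 2025). A learned representation changes the problem. The equivariant encoders now form a singular union of cones, one for each representation. The penalty is neither convex nor smooth, and the predictor need not be close to any homomorphism.

We answer both questions in this setting. Throughout, a compact group preserves the data distribution, the augmentation law has a spectral gap, the predictor is fitted optimally, and the encoder is optimized as a function. Our contributions are:

- **A global gradient inequality.** The penalty satisfies a Polyak–Łojasiewicz (PL) inequality at every encoder, for commuting and non-commuting augmentations alike. The dependence on the gap and the dimension is optimal (Theorem 1, Proposition 1).
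- **Exact equivariance from joint training.** Suppose the other loss is smooth and symmetric, and the penalty acts on unnormalized features. Above an explicit weight, every stationary point is exactly equivariant, and gradient descent removes the equivariance error geometrically (Theorem 2).
- **No spurious local minima.** This holds for a centered, smoothed and unnormalized variant of the CD-RED objective with cyclic factors and a large enough weight (Proposition 2).
- **One-stage disentanglement on the hypersphere.** For free actions, the global minimizers of penalized InfoNCE are exactly equivariant above an explicit weight (Theorem 3). In a torus model they are disentangled although every augmentation moves all factors. In that model, with one spare dimension, the interference does occur for the penalty of CARE (Proposition 4).

## 2 Preliminary and Related Work

Let $(\mathcal X,P)$ be a standard probability space of observations. A compact metrizable group $G$ acts measurably on $\mathcal X$ and preserves $P$. The orbits are the semantic clusters. Their number is arbitrary, and no smoothness of the rendering map is needed. For example, $P$ may be a finite training set augmented by uniformly random elements of $G$.

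Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, and let $H$ be a closed $G$-invariant subspace of $L^2(P;\mathbb K)$. An **encoder** is an element $f\in H^d$, with $\|f\|^2=\mathbb E|f(x)|^2$. Gradients refer to the real inner product of this norm.

**Augmentations and their spectral gap.** Augmentations are drawn from a probability measure $\nu$ on $G$. It has **gap** $\gamma\in(0,1]$ if

$$\tfrac12\,\mathbb E_{a\sim\nu}\|\pi(a)v-v\|^2\ \ge\ \gamma\,\|v-\bar v\|^2 \tag{1}$$

for every continuous orthogonal representation $\pi$ and every vector $v$. Here $\bar v=\int_G\pi(a)v\,da$ is the Haar average. Haar measure has gap $1$. For abelian $G$, condition (1) says that $1-\operatorname{Re}\hat\nu(\chi)\ge\gamma$ for all nontrivial characters $\chi$. Every law with a density on a connected group has a positive gap, so arbitrarily weak augmentations are allowed.

**Augmentations in invariance.** For a real unit-norm encoder, write $K(x,y)=f(x)^\top f(y)$. In the limit of many negatives, InfoNCE at temperature $\tau$ is (Oord et al., 2018; Wang & Isola, 2020)

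$$\mathcal L_{\rm Info}(f)=-\frac1\tau\,\mathbb E\,K(x,x^+)+\mathbb E_x\log\mathbb E_y\,e^{K(x,y)/\tau}. \tag{2}$$

We assume that the law of the positive pair $(x,x^+)$ is $G$-invariant and has both marginals equal to $P$. This holds for $x^+=ax$ whenever the law of $a$ is invariant under conjugation, and so always when $G$ is abelian.

**Augmentations in equivariance.** One family of methods trains a predictor $M=(M_a)_{a\in G}$ with the loss

$$\mathcal L(f,M)=\mathbb E_{a\sim\nu}\,\mathbb E_x\,|f(ax)-M_af(x)|^2. \tag{3}$$

The predictor is a neural network in Devillers & Lefort (2022), a linear map in Garrido et al. (2023), and a product of plane rotations in CD-RED. CARE uses no predictor and compares Gram kernels:

$$\mathcal L_{\rm Gram}(f)=\mathbb E_{a\sim\nu}\,\mathbb E_{x,y}\big(K(ax,ay)-K(x,y)\big)^2 .$$

## 3 Joint Training with a Best-Fit Predictor

### 3.1 The Predictor

Split the feature into blocks of dimensions $d_1,d_2,\dots$, each real or complex. Let $\mathcal P$ be the product of the corresponding groups $O(d_i)$ or $U(d_i)$, and put $d_*=\max_i d_i$. A single real block gives $\mathcal P=O(d)$. The rotation planes of CD-RED give $\mathcal P=U(1)^m=SO(2)^m$, with $d_*=1$. The penalty is

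$$\mathcal L_{\rm equi}(f)=\min_{M:\,G\to\mathcal P}\mathcal L(f,M),$$

where $M$ is any measurable map. Each optimal $M_a$ solves a Procrustes problem, and no group law is imposed on $M$.

We write $\nabla\mathcal L_{\rm equi}(f)=\nabla_f\mathcal L(f,M)$ for an optimal $M$. If $M$ is not unique, our statements hold for every choice.

An encoder is **exactly equivariant** if there is a continuous homomorphism $\rho:G\to\mathcal P$ with $f\circ a=\rho(a)f$ in $L^2$ for all $a\in G$. By Lemma 1 below, this is equivalent to $\mathcal L_{\rm equi}(f)=0$.

### 3.2 The Objective

Let $F$ collect all other loss terms. We call $F$ **symmetric** if $F(N\,f\circ a)=F(f)$ for all $N\in\mathcal P$ and $a\in G$. We call it **$\beta$-smooth** if $\nabla F$ is $\beta$-Lipschitz. It need not be convex.

For example, take InfoNCE with $n$ negatives, evaluated on $f/\sqrt{|f|^2+\epsilon^2}$. It is symmetric. It is also the expectation of a function $\ell$ of $n+2$ feature vectors, each evaluated at a point of law $P$, and $\ell$ has bounded Hessian. Hence it is $\beta$-smooth with $\beta=(n+2)\sup\|\nabla^2\ell\|$, which is bounded independently of $d$.

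For a weight $\lambda>0$ and a step size $\eta>0$, each training step refits the predictor and sets

$$f_{n+1}=f_n-\eta\big(\nabla F(f_n)+\lambda\nabla\mathcal L_{\rm equi}(f_n)\big). \tag{4}$$

An encoder is **stationary** if the bracket vanishes for some optimal $M$. Every local minimizer of $F+\lambda\mathcal L_{\rm equi}$ is stationary, because $F+\lambda\mathcal L(\cdot,M)$ is a smooth upper bound that touches the objective there.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 Gradient Domination

**Theorem 1** (Global PL Inequality). *Let the compact group $G$ preserve $P$, and let $\nu$ have gap $\gamma$. Then every encoder satisfies*

$$\|\nabla\mathcal L_{\rm equi}(f)\|^2\ \ge\ \mu\,\mathcal L_{\rm equi}(f),\qquad \mu=\frac{\gamma}{256\,d_*}. \tag{5}$$

There is no assumption on the norm, rank or conditioning of $f$, or on its distance from equivariance. The main difficulty lies in feature directions whose variance is comparable to the loss. In these directions the best-fit predictor can be far from every representation, so one cannot linearize around an exact solution.

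### 4.2 Neat Equivariance from Joint Training

**Theorem 2** (Exactness at Finite Weight). *In the setting of Theorem 1, let $F$ be symmetric and $\beta$-smooth.*

1. *If $\lambda>2\beta/\mu$, the stationary points of $F+\lambda\mathcal L_{\rm equi}$ are precisely the exactly equivariant stationary points of $F$.*
2. *If $\lambda\ge8\beta/\mu$ and $\eta\le1/(8\lambda)$, then from every $f_0$ the iteration (4) satisfies*
$$\mathcal L_{\rm equi}(f_n)\le(1-\eta\lambda\mu/8)^{2n}\,\mathcal L_{\rm equi}(f_0).$$
*If $F$ is also bounded below, then $\nabla F(f_n)\to0$.*

So the two terms never settle at a compromise. The penalty removes the stationary points of $F$ that break the symmetry, leaves the others in place, and creates no new ones. Which representation is learned, and whether it is trivial, still depends on $F$ and on the initialization.

**Proposition 1** (Sharpness). *Let $\mathcal P=O(d)$ with $d\ge1$, and let $0<\gamma\le1$. There are an action, a law $\nu$ with gap $\gamma$, and an encoder $f$ such that $\mathcal L_{\rm equi}(f)>0$ and*

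$$\|\nabla\mathcal L_{\rm equi}(f)\|^2\le(8\gamma/d)\,\mathcal L_{\rm equi}(f).$$

*For every $\lambda\le\beta d/(4\gamma)$, this encoder is stationary for some symmetric $\beta$-smooth $F$.*

The worst-case critical weight for $O(d)$ is therefore of order $\beta d/\gamma$. For a product of any number of $SO(2)$ blocks it is at most $512\beta/\gamma$. This gives a quantitative reason to prefer the block design of CD-RED.

### 4.3 Augmentations That Vary One Factor

Let $G=G_1\times\dots\times G_m$, where each $G_i$ is a circle or a nontrivial finite cyclic group. Identify $\mathcal X$ with the latent pairs $(z,c)\in G\times\{1,\dots,k\}$, each cluster $c$ having positive probability. An augmentation picks $j$ uniformly and shifts $z_j$ by a draw from a law $\nu_j$ with gap $\gamma$ on $G_j$.

As in CD-RED, the feature consists of planes $f_1,\dots,f_m:\mathcal X\to\mathbb C$. Plane $i$ has a learned rotation when $j=i$, and the identity otherwise. Let $\mathcal L_{\rm CD}$ be the minimum of (3) over such predictors. Fixed Householder frames are absorbed by letting $f$ denote the aligned feature, in both $\mathcal L_{\rm CD}$ and $F$.

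**Proposition 2** (Weak Disentanglement at Every Local Minimum). *Inequality (5) and Theorem 2 hold for $\mathcal L_{\rm CD}$ with $\mu=\gamma/(256m)$, where exact equivariance now means*

$$f_i(z,c)=A_{ic}\,\chi_i(z_i)\quad\text{for characters }\chi_i\text{ of }G_i\text{ and constants }A_{ic}\in\mathbb C. \tag{6}$$

*Suppose further that $H$ consists of all functions with mean zero on each cluster, that*

$$F(f)=\sum_{i=1}^m\mathbb E\Big(\sqrt{1+|f_i|^2}-\sqrt2\Big)^2,$$

*and that $\lambda>1024\,m/\gamma$. Then every local minimizer of $F+\lambda\mathcal L_{\rm CD}$ is global. It has the form (6) with all $|A_{ic}|=1$ and all $\chi_i$ nontrivial.*

Here $F$ is a smooth version of the radius loss of CD-RED, and centering replaces its angle loss. The angle of each plane is linear in its own factor, with a nonzero slope shared by all clusters. It may wind more than once.

### 4.4 Unit-Norm Features and Entangled Augmentations

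We now take $H=L^2(P)$ and impose $|f(x)|=1$ inside the penalty as well. With $M$ optimal, define the local error

$$e(x)=\tfrac12\,\mathbb E_a\big(|f(ax)-M_af(x)|^2+|f(x)-M_af(a^{-1}x)|^2\big).$$

Its mean is $\mathcal L_{\rm equi}(f)$.

**Proposition 3** (No Uniformly Small Error). *Let $F$ be symmetric and $\beta$-smooth, and let $\lambda>4\beta/\mu$. Let $f$ be stationary under the unit-norm constraint. Suppose that $\nabla F(f)(x)\perp f(x)$ almost everywhere, as is the case when $F$ normalizes its input. Then either $f$ is exactly equivariant or $\operatorname{ess\,sup}e>\mu/8$.*

For global minimizers of InfoNCE we can exclude the second alternative. Let $d_G$ be the smaller of $d+1$ and the supremum of the dimensions of the real irreducible representations of $G$. Thus $d_G\le2$ when $G$ is abelian.

**Theorem 3** (Exactness on the Hypersphere). *Let $\mathcal P=O(d)$, and let $\mathcal X=G\times\mathcal C$ with a product measure, where $G$ acts on the first coordinate by left multiplication. Put $\kappa=1$ if $\mathcal C$ is a point, and $\kappa=e^{2/\tau}$ otherwise. For every unit-norm $f$ there is an exactly equivariant unit-norm $\tilde f$ of the same dimension with*

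$$\mathcal L_{\rm Info}(\tilde f)\le\mathcal L_{\rm Info}(f)+\lambda_0\,\mathcal L_{\rm equi}(f),\qquad\lambda_0=\frac{12\,\kappa\,d_G}{\tau\gamma}.$$

*Hence, for $\lambda>\lambda_0$, the unit-norm minimizers of $\mathcal L_{\rm Info}+\lambda\mathcal L_{\rm equi}$ are precisely the minimizers of $\mathcal L_{\rm Info}$ among exactly equivariant unit-norm encoders.*

We apply this to $\mathcal X=G=(\mathbb R/2\pi\mathbb Z)^m$. Both losses use the augmentation $z\mapsto z+t$, where $t$ is a wrapped isotropic Gaussian:

$$\mathbb E\,e^{i\xi\cdot t}=q^{|\xi|^2}\qquad(\xi\in\mathbb Z^m,\ 0<q<1).$$

Almost every augmentation moves all factors. Let $r_n=I_n\big(\tfrac1{m\tau}\big)/I_0\big(\tfrac1{m\tau}\big)$, where $I_n$ is the modified Bessel function.

**Proposition 4** (Strong Disentanglement, and Failure of the Gram Penalty). *In this model, assume $q\ge r_1$.*

1. *Let $d\in\{2m,2m+1\}$ and $\lambda>24/(\tau(1-q))$. The unit-norm minimizers of $\mathcal L_{\rm Info}+\lambda\mathcal L_{\rm equi}$ are precisely the images of*
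$$f_*(z)=m^{-1/2}(\cos z_1,\sin z_1,\dots,\cos z_m,\sin z_m)$$
*under linear isometries $\mathbb R^{2m}\to\mathbb R^d$.*
2. *Let $d=2m+1$ and $q-q^4<r_1-r_2$. For every $\lambda\ge0$, no exactly equivariant encoder is a unit-norm minimizer of $\mathcal L_{\rm Info}+\lambda\mathcal L_{\rm Gram}$.*

Both conditions on $q$ hold for all sufficiently weak augmentations. Part 1 needs no assignment of factors to planes, no anchors and no bound on the angles. The $m$ planes can be read off as the minimal invariant subspaces of the learned predictor in the span of the features. Part 2 shows that the interference reported for CARE is real, at the dimension $2m+1$ used in the CD-RED experiments. In this model it is caused by the form of the penalty.

## 5 Additional Related Work

**Learning a prescribed symmetry.** Nordenfors et al. (2023) show that, under a compatibility condition, augmented training preserves the subspace of equivariant weights. The closest result to Theorem 2 is that of Nordenfors & Flinth (2025). They penalize the squared distance to this known subspace and obtain exponential attraction, for a weight that depends on the initial distance. Their result concerns network weights, so neither theorem contains the other. Duan & Montúfar (2025) study invariance in deep linear networks. In all these works the representation is given in advance.

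Our passage from Theorem 1 to Theorem 2 follows the same principle, which also underlies symmetric criticality (Palais, 1979) and the synchronization of coupled systems (Wu & Chua, 1995). The new ingredient is (5).

**Learning the symmetry.** Miyato et al. (2022) fit a linear predictor in closed form inside the training loop. Gupta et al. (2023) characterize the zeros of the Gram penalty. Lee et al. (2026) study empirically at which layer an equivariance penalty should be combined with an invariance loss. We know of no earlier global convergence or finite-weight exactness theorem for (3) with a learned orthogonal predictor.

**Matrix geometry.** For one block, $\mathcal L_{\rm equi}$ is the mean squared Bures–Wasserstein distance between the Gram operator and its translates (see Bhatia et al., 2019). Chewi et al. (2020) prove a PL inequality for barycenters of fixed, well-conditioned covariances. Here the covariances move with $f$ and may be arbitrarily ill-conditioned. Measuring asymmetry through an operator square root goes back to Wigner & Yanase (1963). The example in Proposition 1 is a truncated irreducible representation, as in Moore & Russell (2015). The averaging and truncation in Theorem 3 are in the spirit of Gowers & Hatami (2017).

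## 6 Conclusion

For compact augmentation groups with a spectral gap, the best-fit orthogonal penalty is exact at a finite weight against every smooth symmetric loss, and gradient descent on unnormalized features drives it to zero. Several cases remain open:

- non-cyclic translations, which preserve no probability measure;
- gradient dynamics in network weights, or with a predictor that lags behind the encoder;
- global convergence under the hard unit-norm constraint;
- InfoNCE combined with a separate learned predictor for each cluster, since InfoNCE is not invariant under rotating one cluster alone.

## References

Anonymous (n.d.). Self-supervised disentanglement via cluster-dependent rotational equivariance. Manuscript.

H. Araki, S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.

R. Bhatia, T. Jain, Y. Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

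S. Chewi, T. Maunu, P. Rigollet, A. Stromme (2020). Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT*.

A. Devillers, M. Lefort (2022). EquiMod: an equivariance module to improve self-supervised learning. Preprint.

H. Duan, G. Montúfar (2025). Understanding learning invariance in deep linear networks. arXiv:2506.13714.

Q. Garrido, L. Najman, Y. LeCun (2023). Self-supervised learning of split invariant equivariant representations. *ICML*.

W. T. Gowers, O. Hatami (2017). Inverse and stability theorems for approximate representations of finite groups. *Sb. Math.* 208.

S. Gupta, J. Robinson, D. Lim, S. Villar, S. Jegelka (2023). Structuring representation geometry with rotationally equivariant contrastive learning. arXiv:2306.13924.

I. Higgins et al. (2018). Towards a definition of disentangled representations. arXiv:1812.02230.

J. Lee, C. Kim, H. Kim, K. Lee, J. Lee (2026). Soft equivariance regularization for invariant self-supervised learning. arXiv:2603.06693.

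T. Miyato, M. Koyama, K. Fukumizu (2022). Unsupervised learning of equivariant structure from sequences. *NeurIPS*.

C. Moore, A. Russell (2015). Approximate representations, approximate homomorphisms, and low-dimensional embeddings of groups. *SIAM J. Discrete Math.* 29.

O. Nordenfors, A. Flinth (2025). Data augmentation and regularization for learning group equivariance. arXiv:2502.06547.

O. Nordenfors, F. Ohlsson, A. Flinth (2023). Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.

A. van den Oord, Y. Li, O. Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.

R. Palais (1979). The principle of symmetric criticality. *Comm. Math. Phys.* 69.

R. Quessard, T. Barrett, W. Clements (2020). Learning disentangled representations and group structure of dynamical environments. *NeurIPS*.

M. Shakerinava, A. K. Mondal, S. Ravanbakhsh (2022). Structuring representations using group invariants. *NeurIPS*.

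T. Wang, P. Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

E. Wigner, M. Yanase (1963). Information contents of distributions. *PNAS* 49.

C. W. Wu, L. Chua (1995). Synchronization in an array of linearly coupled dynamical systems. *IEEE Trans. Circuits Syst. I* 42.

## A Proofs and Remarks

### A.1 Preliminary

Fix $f$ and an optimal predictor $M$, and write $L=\mathcal L_{\rm equi}(f)$ and $\nabla L=\nabla\mathcal L_{\rm equi}(f)$. The map $W_ag=M_a^*\,g\circ a$ is a linear isometry of the encoder space onto itself. Put

$$\mathcal A=I-\tfrac12\,\mathbb E_a(W_a+W_a^{-1}).$$

Then $\mathcal A$ is self-adjoint, $0\preceq\mathcal A\preceq2I$, and

$$\mathcal L(g,M)=\mathbb E_a\|W_ag-g\|^2=2\langle g,\mathcal Ag\rangle,\qquad\nabla L=4\mathcal Af. \tag{7}$$

Let $f'$ be the random encoder equal to $W_af$ or $W_a^{-1}f$, with probability $\frac12$ each, where $a\sim\nu$. Set $b=a$ or $b=a^{-1}$ accordingly. In both cases $f'$ is a nearest point to $f$ in $\{N\,f\circ b:N\in\mathcal P\}$.

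For the rest of A.1, and in A.2, there is one block of dimension $d$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. We may assume $\dim H\ge d$, by adding a summand on which $G$ acts trivially.

Identify $f$ with the operator $T:\mathbb K^d\to H$ given by $Tv=\sum_jv_jf_j$, and likewise $f'$ with $T'$. Put

$$D=T'-T,\qquad R=-\mathbb E D,\qquad\text{so that}\qquad L=\mathbb E\|D\|^2,\quad\|\nabla L\|=4\|R\|.$$

Let $U_ah=h\circ a$ on $H$, and define

$$S=(TT^*)^{1/2},\qquad S_a=U_aSU_a^*,\qquad\bar S=\int_GS_a\,da,\qquad\delta=\|S-\bar S\|.$$

The operator $\bar S$ is positive semidefinite and Hilbert–Schmidt, and it commutes with every $U_a$. Also $T'T'^*=S_b^2$.

We use the inequality of Araki & Yamagami (1981): for Hilbert–Schmidt operators $X,Y$, with $|X|=(X^*X)^{1/2}$,

$$\big\|\,|X|-|Y|\,\big\|\le\sqrt2\,\|X-Y\|.$$

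**Lemma 1.** *Almost surely, $T^*T'$ is self-adjoint and $\|D\|\le2\delta$. Moreover $\gamma\delta^2\le L$, and $L=0$ if and only if $f$ is exactly equivariant.*

*Proof.* By the nearest-point property, $\operatorname{Re}\operatorname{tr}T^*T'$ equals the trace norm $\|T^*T'\|_1$. This forces $T^*T'\succeq0$.

The polar decompositions of $T$ and $T'$ give $\|T^*T'\|_1=\|SS_b\|_1\ge\operatorname{tr}SS_b$. Since $\|T\|=\|T'\|=\|S\|$, it follows that

$$\|D\|\le\|S_b-S\|\le\|S_b-\bar S\|+\|\bar S-S\|=2\delta.$$

Next apply (1) to conjugation on Hilbert–Schmidt operators, and the Araki–Yamagami inequality to $T^*$ and $T'^*$:

$$\gamma\delta^2\le\tfrac12\,\mathbb E\|S_b-S\|^2\le\mathbb E\|D\|^2=L.$$

If $L=0$, then $S=\bar S$ commutes with every $U_a$. Write $T=SV$, where $V$ is a partial isometry onto the range of $S$. That range is invariant, so $N_a=V^*U_aV+(I-V^*V)$ is unitary and $U_aT=TN_a$. Since $U_aU_{a'}=U_{a'a}$, the map $\rho(a)=N_a^\top$ is a continuous homomorphism, and $f\circ a=\rho(a)f$. The converse is immediate. $\square$

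For a bounded, positive, invertible operator $A$ on $H$, let $\Lambda_A(Z)=AZ+ZA$. This is a positive invertible operator on the Hilbert–Schmidt class, and it is increasing in $A$.

**Lemma 2.** *Let $B,D:\mathbb K^d\to H$ be such that $B^*D$ is self-adjoint. For $s>0$, put $Z=BD^*+DB^*$ and $C=BB^*+s^2I$. Then*

$$2\|D\|^2\le\langle Z,\Lambda_C^{-1}Z\rangle+4s^2\operatorname{tr}(D^*C^{-1}D).$$

*Proof.* Use singular bases of $B$, completed to an orthonormal basis of $H$. Let $b_i$ be the singular values, and set $b_i=0$ for $i>d$ and $D_{ij}=0$ for $j>d$. Then, for all $i,j$,

$$b_iD_{ij}=b_j\overline{D_{ji}},\qquad Z_{ij}=b_jD_{ij}+b_i\overline{D_{ji}}.$$

Lagrange's identity gives $|Z_{ij}|^2=(b_i^2+b_j^2)(|D_{ij}|^2+|D_{ji}|^2)$. Therefore

$$\langle Z,\Lambda_C^{-1}Z\rangle=\sum_{i,j}\frac{|Z_{ij}|^2}{b_i^2+b_j^2+2s^2}=2\|D\|^2-4s^2\sum_{i,j}\frac{|D_{ij}|^2}{b_i^2+b_j^2+2s^2}.$$

The last sum is at most $\sum_{i,j}|D_{ij}|^2/(b_i^2+s^2)=\operatorname{tr}(D^*C^{-1}D)$. $\square$

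Intuition: an optimally aligned residual either changes the Gram operator visibly, or points into directions of variance below $s^2$. We next build one test operator for each case.

### A.2 Proof of Theorem 1

The loss and the squared gradient norm both add over blocks, so it suffices to treat one block. If $\delta=0$, then $L=0$ by Lemma 1. Otherwise set

$$s=4\delta,\qquad A=\bar S^2+s^2I,\qquad J=s^2A^{-1},\qquad Y=\Lambda_A^{-1}(S^2-\bar S^2),\qquad Z=S_b^2-S^2.$$

Both $J$ and $Y$ are self-adjoint.

*Step 1: Size of the test operators.* Put $\Delta=S-\bar S$, so that $S^2-\bar S^2=\bar S\Delta+\Delta\bar S+\Delta^2$. In an eigenbasis of $\bar S$ with eigenvalues $\sigma_i\ge0$,

$$Y_{ij}=\frac{(\sigma_i+\sigma_j)\Delta_{ij}+(\Delta^2)_{ij}}{\sigma_i^2+\sigma_j^2+2s^2}.$$

The denominator is at least each of $2s(\sigma_i+\sigma_j)$, $2s^2$ and $\frac45(\sigma_i+\sigma_j)\sigma_j$. Also $\|\Delta^2\|\le\delta^2$. Hence

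$$\|Y\|\le\frac\delta{2s}+\frac{\delta^2}{2s^2}=\frac5{32},\qquad\|Y\bar S\|\le\frac54\delta+\frac{\delta^2}{2s}=\frac{11}8\delta.$$

Since $TT^*=S^2$, we obtain

$$\|YT\|=\|YS\|\le\|Y\bar S\|+\|Y\|\,\delta\le2\delta. \tag{8}$$

The operator $S$ has rank at most $d$, while $\|J\|_{\rm op}\le1$ and $\|J\bar S\|_{\rm op}\le s/2$. Thus

$$\|JT\|=\|JS\|\le\sqrt d\,\big(\|J\bar S\|_{\rm op}+\delta\big)\le3\sqrt d\,\delta. \tag{9}$$

*Step 2: Two identities.* We have $Z=TD^*+DT^*+DD^*$. So every bounded self-adjoint operator $Q$ satisfies

$$\mathbb E\operatorname{tr}(QZ)=-2\langle QT,R\rangle+\mathbb E\operatorname{tr}(D^*QD). \tag{10}$$

The operator $J$ commutes with $U_b$, so $\operatorname{tr}(JZ)=0$. Taking $Q=J$ gives

$$\mathbb E\operatorname{tr}(D^*JD)=2\langle JT,R\rangle. \tag{11}$$

Next put $X=S^2-\bar S^2$, so that $X+Z=U_bXU_b^*$. The quadratic form of $\Lambda_A^{-1}$ is invariant under conjugation by $U_b$, so it takes the same value at $X$ and at $X+Z$. Expanding this equality gives $\langle Z,\Lambda_A^{-1}Z\rangle=-2\operatorname{tr}(YZ)$. Taking $Q=Y$ in (10) now gives

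$$\mathbb E\langle Z,\Lambda_A^{-1}Z\rangle=4\langle YT,R\rangle-2\,\mathbb E\operatorname{tr}(D^*YD)\le4\langle YT,R\rangle+\tfrac5{16}L. \tag{12}$$

*Step 3: A bound for each augmentation.* Let $B=(T+T')/2$ and $C=BB^*+s^2I$. Then $Z=BD^*+DB^*$. By Lemma 1, $B^*D=\frac12(T'^*T'-T^*T)$ is self-adjoint, so Lemma 2 applies.

For a unit vector $v\in H$, we have $\|Sv\|=\|T^*v\|$ and $\|T-B\|=\|D\|/2\le\delta$. Therefore

$$\|\bar Sv\|\le\|T^*v\|+\delta\le\|B^*v\|+s/2.$$

By the triangle inequality in $\mathbb R^2$,

$$\langle v,Av\rangle^{1/2}\le\langle v,Cv\rangle^{1/2}+s/2\le\tfrac32\langle v,Cv\rangle^{1/2}.$$

Thus $A\preceq\frac94C$. Inversion reverses order, so $C^{-1}\preceq\frac94A^{-1}$ and $\Lambda_C^{-1}\preceq\frac94\Lambda_A^{-1}$. Lemma 2 then yields

$$\tfrac89\|D\|^2\le\langle Z,\Lambda_A^{-1}Z\rangle+4\operatorname{tr}(D^*JD). \tag{13}$$

*Step 4: Conclusion.* Take expectations in (13), insert (11) and (12), and use (8) and (9):

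$$\Big(\frac89-\frac5{16}\Big)L\le4\langle YT,R\rangle+8\langle JT,R\rangle\le32\sqrt d\,\delta\,\|R\|.$$

The coefficient on the left exceeds $\frac12$. Since $\|\nabla L\|=4\|R\|$ and $\delta^2\le L/\gamma$, we get

$$L\le16\sqrt{dL/\gamma}\;\|\nabla L\|,$$

which is (5). $\square$

### A.3 Proof of Theorem 2

Symmetry gives $\nabla F(W_af)=W_a\nabla F(f)$. Write $|g|_M=\mathcal L(g,M)^{1/2}$, which by (7) is a Hilbert seminorm. Smoothness gives

$$|\nabla F(f)|_M^2=\mathbb E_a\|\nabla F(W_af)-\nabla F(f)\|^2\le\beta^2L. \tag{14}$$

By (7) and the Cauchy–Schwarz inequality for this seminorm,

$$|\langle\nabla F(f),\nabla L\rangle|\le2\,|\nabla F(f)|_M\,|f|_M\le2\beta L. \tag{15}$$

*Part 1.* Let $f$ be stationary. Pair the equation $\nabla F+\lambda\nabla L=0$ with $\nabla L$. By (5) and (15),

$$\lambda\mu L\le\lambda\|\nabla L\|^2\le2\beta L.$$

Hence $L=0$. Then $\nabla L=0$, and so $\nabla F(f)=0$. The converse is immediate.

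*Part 2.* Take $f=f_n$, and put $\alpha=4\eta\lambda\le\frac12$. Since $\mathcal A\preceq2I$,

$$|f-\alpha\mathcal Af|_M^2\le L-4\alpha(1-\alpha)\|\mathcal Af\|^2\le L-\tfrac12\eta\lambda\|\nabla L\|^2\le\big(1-\tfrac12\eta\lambda\mu\big)L.$$

Now $f_{n+1}=f-\alpha\mathcal Af-\eta\nabla F(f)$, and refitting the predictor cannot increase the loss. By (14),

$$\mathcal L_{\rm equi}(f_{n+1})^{1/2}\le|f_{n+1}|_M\le\big(1-\tfrac14\eta\lambda\mu+\eta\beta\big)L^{1/2}\le\big(1-\tfrac18\eta\lambda\mu\big)L^{1/2}. \tag{16}$$

This proves the rate.

The function $F+\lambda\mathcal L(\cdot,M)$ is $(\beta+8\lambda)$-smooth, and $\eta(\beta+8\lambda)\le\frac32$. So each step lowers $F+\lambda\mathcal L_{\rm equi}$ by at least $\frac\eta4\|\nabla F+\lambda\nabla L\|^2$. If $F$ is bounded below, these gradients tend to zero. By (7), also $\|\nabla L\|^2\le16L\to0$. Hence $\nabla F(f_n)\to0$. $\square$

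**Remark 1** (One augmentation per step). In Part 2, replace $\nabla L$ by the unbiased estimate $2(W_a-I)^*(W_a-I)f$ with a single $a\sim\nu$. This needs only one Procrustes fit. The estimate has second moment at most $16L$, and $|g|_M\le2\|g\|$ for all $g$. So it adds at most $64\eta^2\lambda^2L$ to $\mathbb E|f_{n+1}|_M^2$. For $\eta\lambda\le\mu/1024$, inequality (16) then gives

$$\mathbb E\,\mathcal L_{\rm equi}(f_n)\le(1-\eta\lambda\mu/16)^n\,\mathcal L_{\rm equi}(f_0).$$

**Remark 2** (Approximate symmetry). In Part 2, add to $F$ an arbitrary term whose gradient has norm at most $\zeta$. This adds at most $2\eta\zeta$ to the right side of (16). Hence $\limsup_n\mathcal L_{\rm equi}(f_n)^{1/2}\le16\zeta/(\lambda\mu)$.

### A.4 Proof of Proposition 1

Let $G=O(d+1)$ act on the uniform sphere $\mathbb S^d$, with coordinates $x_0,\dots,x_d$. Let $\nu$ give the identity with probability $1-\gamma$ and a Haar element otherwise, so that it has gap $\gamma$. Take $f(x)=(x_1,\dots,x_d)$, for which $\|f\|^2=d/(d+1)$.

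The matrix $\mathbb E_xf(ax)f(x)^\top$ is the lower right $d\times d$ corner of $a$, divided by $d+1$. That corner has singular values $1,\dots,1,|a_{00}|$. It is almost surely invertible, so the optimal predictor is unique, and

$$L=\frac{2\gamma\,(1-\mathbb E_{\rm Haar}|a_{00}|)}{d+1}\in\Big(0,\ \frac{2\gamma}d\|f\|^2\Big].$$

By (7), $\nabla L$ is a linear function of $x$. Let $g=\operatorname{diag}(\pm1,O)$ with $O\in O(d)$. Then $f(gx)=Of(x)$, and uniqueness gives $M_{gag^{-1}}=OM_aO^\top$. As $\nu$ is invariant under conjugation, $\nabla L(gx)=O\,\nabla L(x)$.

The only linear maps with this property are the multiples of $f$, so $\nabla L=cf$. From $\langle\nabla L,f\rangle=2L$ we get $0<c\le4\gamma/d$, and $\|\nabla L\|^2=2cL\le(8\gamma/d)L$.

Finally, $F(h)=-\frac12\lambda c\|h\|^2$ is symmetric and makes $f$ stationary. It is $\beta$-smooth whenever $\lambda\le\beta d/(4\gamma)$. $\square$

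### A.5 Proof of Proposition 2

For $h\in H$, put

$$L_i(h)=\mathbb E_{t\sim\nu_i}\min_\theta\|h\circ t-e^{\mathrm i\theta}h\|^2,\qquad Q_j(h)=\mathbb E_{t\sim\nu_j}\|h\circ t-h\|^2.$$

Then $\mathcal L_{\rm CD}(f)=\frac1m\sum_i\big(L_i(f_i)+\sum_{j\ne i}Q_j(f_i)\big)$.

Theorem 1, applied to the group $G_i$ with $d=1$ and $\mathbb K=\mathbb C$, gives $\|\nabla L_i\|^2\ge\gamma L_i/256$. By (1), the operator $\mathcal A$ associated with $Q_j$ has spectrum in $\{0\}\cup[\gamma,2]$, so $\|\nabla Q_j\|^2\ge8\gamma Q_j$.

By (7), each of these gradients is a positive semidefinite operator applied to $f_i$. The operators commute, because each is a combination of translations of an abelian group. The gradients therefore have nonnegative pairwise inner products. Summing gives (5) with $\mu=\gamma/(256m)$. The proof of Theorem 2 uses only (5), (7) and the optimality of $M$ among the admissible predictors, so it applies unchanged.

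If $\mathcal L_{\rm CD}(f)=0$, then (1) shows that $f_i$ is invariant under $G_j$ for $j\ne i$. By Lemma 1, it transforms under $G_i$ by a character. This is (6). Conversely, (6) has zero loss.

For the last claim, let $\psi(y)=(\sqrt{1+|y|^2}-\sqrt2)^2$ on $\mathbb C$. Its Hessian has eigenvalues in $[2-2\sqrt2,\,2]$. So $F$ is symmetric and $2$-smooth, and $\lambda>2\beta/\mu$.

A local minimizer thus has the form (6). If $f_i\ne0$, centering forces $\chi_i$ to be nontrivial. If $f_i=0$, choose any nontrivial $\chi_i$. Varying a single $A_{ic}$ keeps $f_i$ in $H$ and keeps $\mathcal L_{\rm CD}=0$. Hence each $A_{ic}$ is a local minimizer of $\psi$, which means $|A_{ic}|=1$. The objective is then zero, its global minimum. $\square$

### A.6 Proof of Proposition 3

The vectors $f(x)$ and $f'(x)$ have norm one, so

$$\langle\nabla L(x),f(x)\rangle=4\,\mathbb E\langle f(x)-f'(x),f(x)\rangle=2\,\mathbb E|f(x)-f'(x)|^2=2e(x).$$

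Constrained stationarity therefore reads $\nabla F+\lambda(\nabla L-2ef)=0$. Pair this with $\nabla L$ and use (15):

$$\lambda\big(\|\nabla L\|^2-4\,\mathbb E_x\,e(x)^2\big)\le2\beta L.$$

If $e\le\mu/8$ almost everywhere, then $4\,\mathbb E e^2\le\mu L/2$. By (5), $\lambda\mu L/2\le2\beta L$, and so $L=0$. $\square$

### A.7 Proof of Theorem 3

*Step 1: Average the kernel.* Define $\Phi(x)\in L^2(G;\mathbb R^d)$ by $\Phi(x)(a)=f(ax)$. This is a unit vector, and $\Phi(gx)=\rho(g)\Phi(x)$, where $\rho$ is right translation. Its kernel is

$$\bar K(x,y)=\langle\Phi(x),\Phi(y)\rangle=\int_GK(ax,ay)\,da.$$

As a function of the kernel, (2) is convex and $G$-invariant. Jensen's inequality gives $\mathcal L_{\rm Info}(\bar K)\le\mathcal L_{\rm Info}(K)$.

*Step 2: Bound the excess rank.* The integral operator with kernel $\bar K$ is $\int_GS_a^2\,da$. Let $k_1\ge k_2\ge\cdots$ be its eigenvalues. Let $\Pi$ be the projection onto the range of $S$, which has dimension at most $d$. By the Ky Fan principle and Lemma 1,

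$$\sum_{j>d}k_j\le\int_G\|(I-\Pi)S_a\|^2\,da\le\int_G\|S_a-S\|^2\,da=2\delta^2\le\frac{2L}\gamma.$$

*Step 3: Keep whole irreducible blocks.* The operator $\mathbb E\,\Phi(x)\Phi(x)^*$ has the same nonzero eigenvalues $k_j$, and it commutes with $\rho$. Split its eigenspaces with positive eigenvalue into irreducible subspaces, listed by non-increasing eigenvalue. Let $V$ be the sum of the longest initial segment whose total dimension $d_0$ is at most $d$.

If there is a next irreducible subspace, it does not fit. In that case $k_{d_0+1}=\dots=k_{d+1}$ and $d-d_0\le d_G-1$. If there is none, then $k_j=0$ for $j>d_0$. Let $\Phi_V$ be the projection of $\Phi$ onto $V$, and put $u(x)=1-\|\Phi_V(x)\|^2$. The function $u$ is $G$-invariant, and in both cases

$$\mathbb E u=\sum_{j>d_0}k_j\le d_G\sum_{j>d}k_j\le\frac{2d_GL}\gamma. \tag{17}$$

*Step 4: Renormalize.* Set $\tilde f=\Phi_V/\|\Phi_V\|$ where $u<1$. On the invariant set where $u=1$, set $\tilde f(g,c)=\rho(g)v$ for a fixed unit vector $v\in V$. Embed $V$ isometrically in $\mathbb R^d$. If $V=\{0\}$, take $\tilde f$ to be a constant unit vector instead. In all cases $\tilde f$ has unit norm and is exactly equivariant.

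Let $\tilde K$ be its kernel. By the Cauchy–Schwarz inequality on $V^\perp$,

$$\Big|\bar K(x,y)-\sqrt{(1-u(x))(1-u(y))}\,\tilde K(x,y)\Big|\le\sqrt{u(x)u(y)}.$$

Since $1-\sqrt{(1-u(x))(1-u(y))}\le u(x)+u(y)$, it follows that

$$|\tilde K(x,y)-\bar K(x,y)|\le\tfrac32\big(u(x)+u(y)\big).$$

*Step 5: Compare the losses.* In passing from $\bar K$ to $\tilde K$, the first term of (2) grows by at most $3\,\mathbb Eu/\tau$. By convexity, the second grows by at most $\tau^{-1}\mathbb E_x\mathbb E_{y\sim p_x}(\tilde K-\bar K)$. Here $p_x$ has density proportional to $e^{\tilde K(x,\cdot)/\tau}$ with respect to $P$.

This density is at most $e^{2/\tau}$. If $\mathcal C$ is a point, then $u$ is constant. In either case $\mathbb E_{y\sim p_x}u(y)\le\kappa\,\mathbb Eu$. The total increase is thus at most

$$\big(3+\tfrac32+\tfrac32\kappa\big)\frac{\mathbb Eu}\tau\le\frac{6\kappa\,\mathbb Eu}\tau\le\lambda_0L,$$

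by (17). Together with Step 1, this proves the stated inequality. The claim about minimizers follows from

$$\mathcal L_{\rm Info}(f)+\lambda L\ge\mathcal L_{\rm Info}(\tilde f)+(\lambda-\lambda_0)L.\qquad\square$$

### A.8 Proof of Proposition 4

*Part 1.* Here $\gamma=1-q$, $d_G=2$ and $\kappa=1$. By Theorem 3, it suffices to minimize (2) over exactly equivariant unit-norm encoders.

A real representation of the torus of dimension at most $2m+1$ contains at most $m$ nontrivial planes. So such an encoder has $K(z,z+t)=k(t)$, where

$$k(t)=w_0+\sum_{j=1}^mw_j\cos(\xi_j\cdot t),\qquad w_j\ge0,\qquad\sum_{j=0}^mw_j=1,$$

and the $\xi_j\in\mathbb Z^m\setminus\{0\}$ are distinct up to sign.

The expansion $e^{w\cos\theta}=\sum_{n\in\mathbb Z}I_n(w)e^{in\theta}$ has nonnegative coefficients. Keeping only the constant term of each factor gives

$$\mathbb E_{t\sim\rm Haar}\,e^{k(t)/\tau}\ge e^{w_0/\tau}\prod_{j=1}^mI_0(w_j/\tau).$$

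Also $\mathbb E_{t\sim\nu}k(t)\le w_0+q\sum_{j\ge1}w_j$. Hence

$$\mathcal L_{\rm Info}\ge\sum_{j=1}^m\phi(w_j),\qquad\phi(w)=\log I_0(w/\tau)-qw/\tau.$$

The function $\phi$ is strictly convex, and $\phi'(1/m)=(r_1-q)/\tau\le0$. So it is strictly decreasing on $[0,1/m]$. By Jensen's inequality, $\mathcal L_{\rm Info}\ge m\,\phi(1/m)$.

Equality requires $w_j=1/m$ and $|\xi_j|=1$ for all $j\ge1$. The $\xi_j$ are then the coordinate vectors, up to sign and order, so $k$ equals

$$k_*(t)=\frac1m\sum_j\cos t_j.$$

This is the kernel of $f_*$, and it attains equality. Encoders with the same kernel differ by a linear isometry.

*Part 2.* Put $v(z)=\cos2z_1$, and use the spare dimension to define

$$f_\epsilon=\big(\sqrt{1-\epsilon v^2}\,f_*,\ \sqrt\epsilon\,v\big),\qquad0\le\epsilon<1.$$

This encoder has unit norm. Uniformly in $z$ and $z'$, its kernel is

$$k_*(z'-z)+\epsilon\Big[v(z)v(z')-\tfrac12\big(v(z)^2+v(z')^2\big)k_*(z'-z)\Big]+O(\epsilon^2).$$

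The leading term is invariant, so $\mathcal L_{\rm Gram}(f_\epsilon)=O(\epsilon^2)$.

With $z'=z+t$, the average of the bracket over $z$ is $\frac12(\cos2t_1-k_*(t))$. Its mean under $\nu$ is $\frac12(q^4-q)$. Under the law proportional to $e^{k_*(t)/\tau}dt$, the coordinates of $t$ are independent von Mises variables, and its mean is $\frac12(r_2-r_1)$. Therefore

$$\mathcal L_{\rm Info}(f_\epsilon)+\lambda\mathcal L_{\rm Gram}(f_\epsilon)=\mathcal L_{\rm Info}(f_*)-\frac\epsilon{2\tau}\big[(r_1-r_2)-(q-q^4)\big]+O\big((1+\lambda)\epsilon^2\big).$$

For every fixed $\lambda$ and all small $\epsilon>0$, this is less than $\mathcal L_{\rm Info}(f_*)$. By the proof of Part 1, $\mathcal L_{\rm Info}(f_*)$ is the least value attained by any exactly equivariant unit-norm encoder. $\square$

Intuition: a non-equivariant feature of variance $\epsilon$ gains order $\epsilon$ in InfoNCE. The Gram penalty charges only order $\epsilon^2$ for it, so no finite weight removes it. The predictor penalty charges order $\epsilon$.
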